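# Necessary and Sufficient Conditions for Finite-Time Stochastic Consensus Subject to Unknown Communication Time Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when $N$ fully actuated nonlinear agents can reach exact consensus in finite time under both Brownian disturbances and unknown measurable delays bounded by $d>0$. The agents share a clock and receive only the delayed states of their neighbors. The noise gain is unknown and is bounded by a nondecreasing function $h$ of the consensus error, which vanishes only at zero. Protocols must be well posed and have almost surely finite input energy. Except possibly for two scalar agents, a finite-time protocol that leaves undisturbed agreement states at rest exists if and only if every agent is a root of the graph or listens directly to a root, and $\int_0^1h(r)^2\,dr/r<\infty$. A spanning tree is therefore not enough. Under the two conditions, consensus is reached by the deterministic time $12Nd$. If the agreed value may instead be rounded, a spanning tree replaces the graph condition. Finally, no protocol based only on relative measurements solves the problem, on any graph and for any such $h$.

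## 1 Introduction

Finite-time consensus requires the states of a group of agents to become exactly equal after a finite transient. In a physical network this must be achieved with delayed information and in spite of random disturbances.

These difficulties have mostly been treated in pairs. Continuous finite-time protocols were developed in [2], and finite-time consensus under noise is studied in [3]. Asymptotic consensus with both delays and multiplicative noise is treated in [4]. For a single plant, prescribed-time stochastic stabilization is obtained in [5], and fixed-time stabilization with an unknown constant delay in [6]. Obstructions to finite-time convergence are known for discrete-time averaging rules [7].

Sharifi [1] posed the combined problem. The delays are time-varying, non-uniform and unknown except for an upper bound, and the expected norm of the consensus error must vanish after a finite time. The sufficient conditions in [1] rest on a finite-time Razumikhin lemma that was shown to be incorrect in [8]. Moreover, the control law of [1] uses the norm of the whole network state and does not leave nonzero agreement states at rest. We take the problem from [1] but use none of its results. To our knowledge, no characterization of its solvability has been given.

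This paper has three contributions. All concern well-posed protocols with finite input energy and a common clock, and noise gains known only through a bound that vanishes at consensus.

1. We give necessary and sufficient conditions on the graph and on the noise for protocols that preserve agreement, excluding the case of two scalar agents (Theorem 8). The graph condition is strictly stronger than a spanning tree. For agents of dimension at least two, it is necessary even when the delay is constant and known (Theorem 15).
2. We give the corresponding characterization when the agreed value need only be close to the convex hull of the initial states (Theorem 12).
3. We prove that no relative-measurement protocol solves the problem, whatever its memory or knowledge of the graph (Theorem 16). The delays in this proof are those of sample-and-hold links.

Several ideas come from earlier work. Our barrier feedback is a form of funnel control [9]. Sending messages by motion is studied in [10]. Spreading a maximum and then a minimum is the MinMax principle of [11]. Lemma 2 is in the spirit of the common-information theorem of Gács and Körner [12].

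Section 2 contains the preliminaries. The protocols are constructed in Section 3, and the necessary conditions are proved in Section 4. Sections 5 and 6 give an example and conclusions.

## 2 Preliminaries

### 2.1 Communication Graph

The agents $1,\dots,N$, with $N\ge2$, are the nodes of a fixed digraph without self-loops. We write $j\in N_i$, and call $j$ a neighbor of $i$, if $i$ receives the state of $j$. A *root* is a node with a directed path to every node, so a root exists exactly when there is a spanning tree. A set $R$ is *closed* if $N_i\subseteq R$ for every $i\in R$. The roots form a closed set. A graph without roots has two disjoint nonempty closed sets.

### 2.2 Lemmas

Vector norms are Euclidean and matrix norms are Frobenius. The first lemma is [13, Theorem 7.4], applied conditionally on $\xi$.

**Lemma 1.** *Let $\rho$ be an $(\mathcal F_t)$-Wiener process and let $\xi$ be $\mathcal F_0$-measurable. Let $a$ be progressively measurable with $\int_0^t\|a\|^2ds<\infty$ almost surely. Then the law of $(\xi,\rho+\int_0^\cdot a\,ds)$ on $[0,t]$ is absolutely continuous with respect to that of $(\xi,\rho)$.*

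The second lemma limits the values on which two agents can agree exactly.

**Lemma 2.** *Let $\omega_1,\dots,\omega_N,\theta_1,\theta_2$ be independent random elements of standard Borel spaces. For $i=1,2$, let $Y_i$ be a possibly empty vector that is a Borel function of $\theta_i$ and $(\omega_j)_{j\ne i}$. Form $Y_i'$ by replacing $\theta_i$ with an independent copy, and suppose that $(Y_i,Y_i')$ has a Lebesgue density. Then, for any Borel $\mathbb R^n$-valued functions $F_i=F_i(\omega_i,Y_i)$, there is a deterministic countable set $A$ with*
$$P(F_1=F_2\notin A)=0 .$$

*Proof.* Let $\gamma_i$ be the standard Gaussian measure on the space of $Y_i$. Let $A_i(\omega_i)$ be the countable set of atoms of the image of $\gamma_i$ under $F_i(\omega_i,\cdot)$. Put $F_1'=F_1(\omega_1,Y_1')$.

Two independent variables with the same law can coincide, up to a null event, only at an atom. The pair $(Y_1,Y_1')$ is independent of $\omega_1$, and its law is absolutely continuous with respect to $\gamma_1\otimes\gamma_1$. Hence $P(F_1=F_1'\notin A_1(\omega_1))=0$.

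Consider the events $D=\{F_1=F_2\notin A_1(\omega_1)\}$ and $D'=\{F_1'=F_2\notin A_1(\omega_1)\}$. Given $\omega_1,\dots,\omega_N,\theta_2$, they are independent and equally likely. By the Cauchy–Schwarz inequality, $P(D)^2\le P(D\cap D')=0$. The same argument applies to index 2. Thus, almost surely, a common value of $F_1$ and $F_2$ lies in $A_1(\omega_1)\cap A_2(\omega_2)$.

Let $A$ be the set of atoms of the image of $\mathrm{law}(\omega_2)\otimes\gamma_2$ under $F_2$. A fixed point outside $A$ belongs to $A_2(\omega_2)$ with probability zero. By independence, the countable set $A_1(\omega_1)\setminus A$ almost surely misses $A_2(\omega_2)$. ∎

### 2.3 Model Description

Agent $i$ has state $x_i\in\mathbb R^n$ and dynamics
$$dx_i=\big(f_i(x_i)+\varphi_i(x_i)u_i\big)dt+H_i(t,X)\,d\rho .$$
Here $X$ stacks the states and $\rho$ is a standard Wiener process in $\mathbb R^{nN}$. The functions $f_i,\varphi_i$ are continuous and known to agent $i$, and $\varphi_i$ is invertible. With the new input $v_i=f_i+\varphi_iu_i$, the network becomes
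$$dX=v\,dt+H(t,X)\,d\rho .$$
Along a continuous path, $u$ is locally square integrable exactly when $v$ is.

Agent $i$ has a continuous initial function $\phi_i$ on $[-d,0]$ and receives
$$y_{ij}(t)=x_j(t-\tau_{ij}(t)),\qquad j\in N_i .$$
The consensus error is $e=\mathcal MX$, where $\mathcal M=M\otimes I_n$ and the rows of $M$ are an orthonormal basis of $\mathbf 1^\perp$. For every $c\in\mathbb R^n$,
$$\tfrac12\|x_i-x_j\|^2\le\|e\|^2\le\sum_{l=1}^N\|x_l-c\|^2. \tag{1}$$

**Assumption 3.** The delays are measurable and take values in $[0,d]$. Only $d>0$ is known.

**Assumption 4.** The gain $H$ is Borel, continuous in $X$, and satisfies $\|H(t,X)\|\le h(\|e\|)$. Only $h$ is known. It is continuous and nondecreasing, with $h(0)=0$ and $h(r)>0$ for $r>0$.

In [1] the bound is a power of $\|X\|$, which the proof there converts to a bound in $e$. We impose it on $e$ directly.

An *environment* is a triple $(\phi,\tau,H)$ satisfying these assumptions. The pair $(\phi,\tau)$ may be random and is then $\mathcal F_0$-measurable. A *protocol* is a family of measurable causal laws
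$$v_i(t)=g_i\big(t,\ x_i|_{[-d,t]},\ (y_{ij}|_{[0,t]})_{j\in N_i}\big),$$
which may depend on the graph, $d$ and $h$.

**Definition 5.** A protocol is *admissible* if the following hold.

- **(A1)** In every environment there is a weak solution on $[0,\infty)$. Every solution satisfies $\int_0^t\|v\|^2ds<\infty$ almost surely, for all $t$.
- **(A2)** If $H$ is Lipschitz in $X$, the solution on each interval $[0,t]$ is strong and pathwise unique.
- **(A3)** On an interval where $H_i\equiv0$, the path of agent $i$ is given by a measurable causal map of its own past and its received signals. This map is the same in all environments.

Condition (A3) says that the noise-free equation of each agent is well posed.

**Definition 6.** A protocol achieves *finite-time consensus* if every solution in every environment almost surely has a finite $T$ with $e(t)=0$ for all $t\ge T$. We also use the following terms.

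- It *preserves agreement* if, when $H=0$ and all $\phi_i\equiv c$, all agents remain at $c$.
- It is *$\varepsilon$-accurate* if all agents almost surely stay within $\varepsilon$ of the convex hull of $x_1(0),\dots,x_N(0)$ for $t\ge0$.
- It is *stable in probability* if $\sup_{i,t}\|x_i(t)-c\|\to0$ in probability as $\sup_{i,s}\|\phi_i(s)-c\|\to0$, uniformly over $c$, the delays and the noise gains.
- It is *relative* if each $g_i$ is unchanged when one constant vector is added to the agent's path and to all its received signals.

Either of the first two properties excludes the trivial solution of sending every agent to the origin. If $T$ is deterministic, then $E\|e(t)\|=0$ for $t\ge T$, as required in [1].

**Remark 7.** Neither noise nor delay alone causes the obstructions found below. Suppose there is a spanning tree. Without noise, let its root rest and let every other agent apply $v_i=(y_{ij}-x_i)/\|y_{ij}-x_i\|^{1/2}$ to its parent $j$. The agents then settle one level after another.

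Without delay, and with linear $h$, use $v=-\gamma(T-t)^{-1}(L\otimes I_n)X$ before $T$ and $v=0$ afterwards, where $L$ is the Laplacian. Since $-MLM^\top$ is Hurwitz, a quadratic Lyapunov function gives $E\|e\|^2=O((T-t)^2)$ for large $\gamma$. The energy is therefore finite, and Gronwall's inequality keeps $e=0$ after $T$. Both protocols are relative and preserve agreement.

## 3 Finite-Time Stochastic Consensus Control

Consider the following two conditions.

- **(G)** Every agent is a root or has a root among its neighbors.
- **(D)** $\displaystyle\int_0^1\frac{h(r)^2}{r}\,dr<\infty$.

Condition (D) holds for every positive power of $r$. It fails if $h(r)=(\log(1/r))^{-1/2}$ near zero.

**Theorem 8.** *Let Assumptions 3 and 4 hold and let $n(N-1)\ge2$. An admissible protocol that preserves agreement and achieves finite-time consensus exists if and only if (G) and (D) hold.*

*In that case, for each $\varepsilon>0$, the protocol can be chosen to be $\varepsilon$-accurate, to depend only on $n,N,d,h,\varepsilon$, and to keep all agents at one constant point from time $12Nd$ on, almost surely. If $h(r)^2=o(r)$ as $r\to0$, this protocol is also stable in probability.*

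Sufficiency is proved in this section. Necessity follows from Lemma 13 and Theorem 15.

### 3.1 Tube Controller

If $h(r)^2=o(r)$, put
$$\kappa(r)=\sup_{0<s\le r}\frac{h(2\sqrt Ns)^2}{s},\qquad \kappa(0)=0 .$$
Otherwise put $\kappa\equiv0$. In both cases $\kappa$ is continuous and nondecreasing.

On an interval $[t_0,t_0+\Delta]$, an agent uses a continuous piecewise linear center $p(t)$ and an affine nonincreasing radius $\psi(t)>0$, both chosen at $t_0$. Omitting its index, write
$$z=x-p,\qquad w=z/\psi,\qquad U=(1-\|w\|^2)^{-1}.$$
Inside the tube $\|z\|<\psi$, it applies
$$v=\dot p+\Big(\frac{\dot\psi}{\psi}-\frac{U^2}{\Delta}\Big)z-\kappa(\|z\|)\frac{z}{\|z\|}, \tag{2}$$
where the last term is zero at $z=0$.

**Lemma 9.** *Suppose all agents start inside their tubes and apply (2). Then almost surely none reaches the boundary, and (A1)–(A3) hold on the interval.*

*For a given agent, let $\Lambda$ be such that $\|H\|^2\le\Lambda\psi^2/\Delta$ while all agents are in their tubes, and put $C=(1+5\Lambda)^4$. Conditionally on $\mathcal F_{t_0}$, this agent satisfies*
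$$E\,U(t_0+\Delta)\le\tfrac12U(t_0)+C+1, \tag{3}$$
$$E\!\int\|v\|^2dt\le4\!\int\!\big(\|\dot p\|^2+\dot\psi^2+\kappa(\psi)^2\big)dt+\frac{4\psi(t_0)^2}{\Delta}\big(U(t_0)+C\big). \tag{4}$$

*Proof.* The tubes are bounded, so each agent has a finite $\mathcal F_{t_0}$-measurable $\Lambda$. From (2),
$$dw=-\Big(\frac{U^2}{\Delta}w+\frac{\kappa(\|z\|)}{\psi}\frac{w}{\|w\|}\Big)dt+\frac{H_i}{\psi}\,d\rho .$$
As a function of $w$, $U$ has gradient $2U^2w$ and Hessian $2U^2I+8U^3ww^\top\preceq10U^3I$. Put $\Theta=U^4\|w\|^2=U^4-U^3$. By Itô's formula, the drift of $U$ is at most
$$\frac{-2\Theta+5\Lambda U^3}{\Delta}=\frac{-\Theta+U^3(1+5\Lambda-U)}{\Delta}\le\frac{C-\Theta}{\Delta}.$$

Stop when some agent's $U$ reaches a level $K$. The drift bound shows that this happens with conditional probability $O(1/K)$, so no boundary is reached. Letting $K\to\infty$ also gives $E\int\Theta\,dt\le\Delta(U(t_0)+C)$. This proves (4), because the term $U^2z/\Delta$ in (2) has squared norm $\psi^2\Theta/\Delta^2$. Since $\Theta\ge U-1$, the drift is also at most $(C+1-U)/\Delta$. The integrating factor $\exp((t-t_0)/\Delta)$ and Fatou's lemma give (3).

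Inside the tubes the coefficients are locally bounded and continuous in the state. Weak existence follows by localization [14]. The drift is locally Lipschitz except for its last term, which is minus the gradient of a convex function. It is therefore locally one-sided Lipschitz. This gives (A3), and pathwise uniqueness when $H$ is Lipschitz. The Yamada–Watanabe theorem gives (A2). ∎

Agents that know a common point exactly can reach it by a deterministic time.

**Lemma 10.** *Assume (D). Suppose that, at a prescribed time, all agents know the same point $q$ and satisfy $\|x_i-q\|<\psi_0$. Then there is a control, satisfying (A1)–(A3), under which all agents reach $q$ within time $2d$ and remain there.*

*Proof.* For $l\ge0$, put
$$\psi_l=2^{-l}\psi_0,\qquad b_l=h(\sqrt N\psi_l)^2+\frac{\psi_0\psi_l}{d},\qquad \Delta_l=\frac{\psi_l^2}{b_l}\le2^{-l}d .$$
By (D) and the monotonicity of $h$, $\sum b_l<\infty$. In stage $l$, of length $\Delta_l$, every agent applies (2) with center $q$ and a radius decreasing from $\psi_l$ to $\psi_{l+1}$.

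By (1), $\|H\|^2\le b_l\le4\psi^2/\Delta_l$ in this stage. Thus Lemma 9 applies with $\Lambda=4$ for every $l$. Condition on the state at the start of stage 0. Inequality (3) bounds $EU$ uniformly at the starts of all stages. By (4), the expected energy of stage $l$ is then $O(b_l+\Delta_l)$, which is summable. The agents therefore reach $q$ after time $\sum\Delta_l\le2d$ with finite energy.

Afterwards, with $z_i=x_i-q$, use $v_i=-h(\sqrt N\|z_i\|)^2z_i/\|z_i\|^2$, and $v_i=0$ at $z_i=0$. The constant path is a solution. Along any solution, the drift of $V=\sum\|z_i\|^2$ is at most
$$-2\sum_ih(\sqrt N\|z_i\|)^2+h\big(\sqrt N\max_i\|z_i\|\big)^2\le0 .$$
So $V$ is a nonnegative local supermartingale starting at zero, and it stays at zero. ∎

### 3.2 Consensus Algorithm

It remains to make one point known to all agents, without moving them when they are undisturbed and already agree.

Put $\psi_0=\varepsilon/4$ and $a_i=x_i(0)$. Divide time into *slots* of length $2d$. At the start of a slot, each agent chooses a *target* and a *tolerance* $\psi\le\psi_0$. It applies (2) with constant radius $\psi$. The center moves linearly from the current state to the target in the first half of the slot and rests there in the second half. At the end of the slot, the agent reads one sample from each neighbor. By Lemma 9 and Assumption 3, the distance of this sample from the neighbor's target is less than the neighbor's tolerance.

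An agent *waits* by choosing target $a_i$ and tolerance $\psi_0$. Its *scale* $s_i$ is the largest distance from $a_i$ among its own states since time 0 and the samples it has read, capped at $\psi_0$. The scale never decreases.

**Lemma 11.** *In a round of three slots, each agent can send an integer $m\ge0$ to its listeners without error, provided that $s_i>0$ if $m\ge1$. All its targets are within $2s_i$ of $a_i$. An agent that receives a positive integer has positive scale.*

*Proof.* All displacements are along the first coordinate, and we write only that coordinate. Let $y_1,y_2,y_3$ be a listener's samples. If $y_1<y_2<y_3$, it decodes the integer nearest to $(y_3-y_2)/(y_2-y_1)$. Otherwise it decodes 0. A listener that decodes a positive integer has seen two different samples, so its scale is positive.

To send $m\ge1$, let $s$ be the scale at the start of the round and put $\delta=s/(m+1)$. Use the targets $a_i$, $a_i+\delta$, $a_i+s$ with tolerance $\psi=\delta/(8(m+1))$. The samples are increasing, and
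$$\Big|\frac{y_3-y_2}{y_2-y_1}-m\Big|\le\frac{2(m+1)\psi}{\delta-2\psi}\le\frac27 .$$

To send 0, wait for two slots, and let $s$ be the scale at that time. If $s=0$, the agent has never left $a_i$, so $y_1=y_2$, and it waits again. If $s>0$, it uses target $a_i-2s$ and tolerance $s$. The distance $|y_2-a_i|$ is bounded both by $\psi_0$ and by the sender's largest displacement, hence by $s$. Therefore $y_3<a_i-s\le y_2$. In both cases the listener decodes 0. ∎

Fix an enumeration $q_1,q_2,\dots$ of $\mathbb Q^n$. Every agent runs the following steps.

1. Wait for one slot. If $s_i=0$, set $m_i=0$. Otherwise let $m_i$ be the least index $m$ with $\|q_m-a_i\|\le s_i$.
2. For $N-1$ rounds, send the current integer and replace it by the maximum of itself and those received. Call the result $\mu_i$.
3. Starting from $\mu_i$, run $N-1$ further rounds with the minimum. Call the result $\mu$.
4. If $\mu\ge1$, set $q=q_\mu$. If $\mu=\mu_i=0$, set $q=a_i$. Otherwise choose a neighbor $j$ with $\mu_j=0$ and let $q$ be the sample read from $j$ in Step 1.
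5. Use one slot with target $q$ and tolerance $\psi_0$. Then apply Lemma 10.

The values $\mu_j$ needed in Step 4 are received in the first round of Step 3. Cases that do not occur along solutions may be defined arbitrarily.

*Proof of sufficiency in Theorem 8.* An agent holding a positive integer has positive scale, so Lemma 11 applies in every round. After Step 2, $\mu_i$ is the largest $m_j$ among the nodes with a path to $i$, including $i$. All roots have the same value, and no agent has a smaller one. After Step 3, every agent holds this root value as $\mu$.

If $\mu\ge1$, all agents select the same $q$. Suppose $\mu=0$, and let $c$ be the initial state of a fixed root. If $\mu_j=0$, every node on a path from this root to $j$ had zero scale after Step 1. These nodes did not move during that step, and each read from its predecessor exactly its own state. So $j$ was at $c$ throughout the first slot. By (G), every agent has $\mu_i=0$ or a neighbor with $\mu_j=0$. All agents therefore select $q=c$.

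Lemmas 9 and 10 now give admissibility and consensus. There are $6N-4$ slots, so the total time is at most $2d(6N-4)+2d\le12Nd$.

If $H=0$ and all $\phi_i\equiv c$, all scales stay zero, all targets equal $c$, and $v=0$. Thus agreement is preserved. In general, every target is within $2\psi_0$ of the initial convex hull. Hence the states at the ends of slots, and all centers, are within $3\psi_0$ of it. All states are within $4\psi_0=\varepsilon$.

Finally, let $h(r)^2=o(r)$. At the start of a slot, let $D$ be the largest distance from a given point $c$ attained so far by any agent. Then $s_i\le2D$, so all centers in this slot are within $5D$ of $c$. The function $V=\sum\|z_i\|^2$ starts the slot at zero. By (1), (2) and the definition of $\kappa$, its drift is at most
$$-2\sum_i\kappa(\|z_i\|)\|z_i\|+h\big(2\sqrt N\max_i\|z_i\|\big)^2+h(10\sqrt ND)^2\le h(10\sqrt ND)^2 .$$
For the last slot, this bound continues through the stages of Lemma 10. Optional stopping gives, conditionally on the past,
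$$P\big(\sup V\ge\eta^2\big)\le 4d\,h(10\sqrt ND)^2/\eta^2 .$$
The next value of $D$ is at most $5D+\sup\sqrt V$. Induction over the finitely many slots proves stability in probability. ∎

### 3.3 Consensus on a Rounded Value

If agreement states need not be preserved, a simpler protocol works on more graphs.

**Theorem 12.** *Let Assumptions 3 and 4 hold, let $n(N-1)\ge2$ and let $\varepsilon>0$. An admissible $\varepsilon$-accurate protocol achieving finite-time consensus exists if and only if the graph has a spanning tree and (D) holds. The consensus time can be taken to be $2(N+1)d$. For deterministic initial states, $E\int_0^\infty\|v\|^2dt$ is then bounded uniformly over the delays and noise gains.*

*Proof.* Put $\psi_0=\varepsilon/(\sqrt n+2)$. Use the lattice $2\psi_0\mathbb Z^n$, tolerance $\psi_0$ and a fixed spanning tree. In the first slot, each agent targets a lattice point nearest to its state. The root of the tree keeps this target. In later slots, every other agent targets the lattice point nearest to the last sample of its parent, which is exactly the parent's last target.

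After $N$ slots, all agents are within $\psi_0$ of the same known point, and Lemma 10 applies. Targets are within $\sqrt n\psi_0$ of the initial convex hull, so states are within $\varepsilon$. This also gives a deterministic $\Lambda$ in Lemma 9. The energy bound follows from (3), (4) and the proof of Lemma 10.

Condition (D) is necessary by Lemma 13 below. If there is no spanning tree, take disjoint nonempty closed sets $R,R'$, with $H=0$ and $\tau_{ij}\equiv d$. Start $R$ at 0 and the other agents at a point $c$ with $\|c\|=3\varepsilon$. By (A3), $R$ moves as it would if all agents started at 0, and $R'$ as if all started at $c$. Accuracy prevents them from meeting. ∎

## 4 Necessary Conditions

### 4.1 Condition on the Noise

**Lemma 13.** *Let $\nu=n(N-1)\ge2$. There is a gain satisfying Assumption 4 for which every input, almost surely on the event that $e$ reaches zero, has by then spent energy at least*
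$$2\int_0^{\|e(0)\|}\frac{h(r)^2}{r}\,dr .$$

*Proof.* Put $r=\|e\|$ and take
$$H=\frac{h(r)}{\sqrt{\nu-1}}\;\mathcal M^\top\Big(I-\frac{ee^\top}{r^2}\Big)\mathcal M,$$
with $H=0$ at $e=0$. This gain is continuous and has norm $h(r)$. The noise is orthogonal to $e$, so $d(r^2)=(2e^\top\mathcal Mv+h(r)^2)dt$. Until its first zero, $r$ is locally absolutely continuous and
$$\|v\|^2\ge\Big(\dot r-\frac{h(r)^2}{2r}\Big)^2\ge-\frac{2h(r)^2}{r}\,\dot r .$$
Integration proves the claim. ∎

By (A1), condition (D) is therefore necessary for finite-time consensus.

### 4.2 A Sample-and-Hold Environment

Fix an admissible protocol, a number $\eta>0$, a set $J$ of agents to be disturbed, and a random initial function $\phi$. Put
$$h_0(r)=\frac1{\sqrt{nN}}\int_0^{\min(r,1)}h(s)\,ds,\qquad t_l=\frac{ld}{2}.$$
The numbers $r_l>0$ and $0<\ell_l<d/4$ are chosen below. On the *burst* $[t_l,t_l+2\ell_l]$, let
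$$H=h_0\big(\min(\|e\|,r_l)\big)\,\Pi_J, \tag{5}$$
where $\Pi_J$ projects onto the coordinates of the agents in $J$. Outside the bursts, let $H=0$. This gain is Lipschitz in $X$ and satisfies Assumption 4.

Take variables $\theta_{ij}^l$, $l\ge-1$, uniform on $[0,1]$ and independent of each other and of $(\phi,\rho)$. Define the sampling times
$$S_{ij}^{-1}=-\theta_{ij}^{-1}d/2,\qquad S_{ij}^l=t_l+(1+\theta_{ij}^l)\ell_l\quad(l\ge0).$$
On $[t_l,t_{l+1})$, set $y_{ij}(t)=x_j(S_{ij}^{l-1})$. These delays lie in $[0,d]$.

Choose the parameters successively. By (A2), the earlier choices determine the solution up to $t_l$. First choose $r_l$ with
$$P\big(0<\|e(t_l)\|\le2r_l\big)\le\eta2^{-l-2}.$$
Let (5) act provisionally on all of $[t_l,t_{l+1})$. By path continuity, there is an $\ell_l$ with
$$P\Big(\sup_{t_l\le t\le t_l+2\ell_l}\|e(t)-e(t_l)\|>r_l\Big)\le\eta2^{-l-2}.$$
Ending the burst at $t_l+2\ell_l$ does not change the solution before that time.

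Let $\Omega_k$ be the event that $\|e\|\ge r_l$ throughout burst $l$, for every $l<k$. If $k$ is the first index with $e(t_k)=0$ and $\Omega_k$ fails, one of the two exceptional events occurred for some $l<k$. Hence
$$P(\text{consensus in finite time})\le\eta+\sum_{k\ge0}P\big(\Omega_k\cap\{e(t_k)=0\}\big). \tag{6}$$

For $j\in J$, describe burst $l$ by three objects:

- the midpoint $Z_j^l=x_j(t_l+\ell_l)$;
- the path $B_j^l$ on the first half, minus its linear interpolation;
- the increments $W_j^l(s)=x_j(t_l+\ell_l+s)-Z_j^l$ on the second half.

Fix $k$. Let $\omega_i$ consist of $\phi_i$ and, if $i\in J$, these objects for $l<k$. Let $Y_i$ collect the samples $x_j(S_{ij}^l)$ for $j\in N_i$ and $-1\le l<k$. Applying (A3) wherever agent $i$ is undisturbed gives measurable functions $F_i$ such that
$$x_i(t_k)=F_i(\omega_i,Y_i),\qquad x_j(S_{ij}^l)=Z_j^l+W_j^l(\theta_{ij}^l\ell_l)\quad(j\in J,\ l\ge0). \tag{7}$$

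Let $Q$ be the law under which $\phi$, $\theta$ and all $Z_j^l,B_j^l,W_j^l$ with $l<k$ are independent, with the following marginals. The variables $\phi,\theta$ keep their laws, and $Z_j^l$ is standard Gaussian. The paths $B_j^l$ and $W_j^l$ are a Brownian bridge and a Wiener process, each multiplied by $\sigma_l=h_0(r_l)>0$.

**Lemma 14.** *The law of $(\omega_1,\dots,\omega_N,\theta)$ under $P(\,\cdot\cap\Omega_k)$ is absolutely continuous with respect to $Q$.*

*Proof.* Put $\tilde\rho=\rho+\int a\,dt$, where $a=\Pi_Jv/\sigma_l$ on burst $l<k$ and $a=0$ elsewhere. On $\Omega_k$ we have $dx_j=\sigma_l\,d\tilde\rho_j$ during burst $l$, for $j\in J$.

By (A3), $X(t_l)$ is a measurable function of $\phi$, $\theta$ and the data of the earlier bursts. Thus, on $\Omega_k$, all burst data are obtained recursively by one measurable map of $(\phi,\theta,\tilde\rho)$. In this recursion,
$$Z_j^l=x_j(t_l)+\sigma_l\big(\tilde\rho_j(t_l+\ell_l)-\tilde\rho_j(t_l)\big).$$

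By (A1) and Lemma 1, it suffices to prove absolute continuity when this map is applied to a Wiener process independent of $(\phi,\theta)$. Then the bridges, the first-half increments and the second-half paths are independent, and $B,W$ have their $Q$-laws. Given $\phi,\theta,B,W$ and the earlier midpoints, the vector $(Z_j^l)_{j\in J}$ has a Gaussian density. The midpoints therefore have a joint conditional density, which proves the lemma. ∎

### 4.3 Condition on the Graph

**Theorem 15.** *Suppose (G) fails. For every admissible protocol that preserves agreement and every $\eta>0$, there is an environment, with deterministic $(\phi,\tau)$ and $H$ Lipschitz in $X$, in which consensus is reached in finite time with probability at most $\eta$. If $n\ge2$, one can take $\tau_{ij}\equiv d$.*

*Proof.* There are a nonempty closed set $R$ and an agent $i_0\notin R$ with no neighbor in $R$. Indeed, take the roots as $R$ if there are any. Otherwise use two disjoint closed sets.

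Let $c$ be standard Gaussian. Put $\phi_i\equiv c$ on $R$ and $\phi_i\equiv0$ elsewhere, and use Section 4.2 with $J=N_{i_0}$. The agents in $R$ are undisturbed and hear only each other. By preservation of agreement, (A3) and induction over the periods, they stay at $c$.

Under $Q$, the pair $(\omega_{i_0},Y_{i_0})$ is independent of $c$, by (7). So $Q(F_{i_0}=c)=0$. By Lemma 14, every term of the sum in (6) vanishes. Conditioning on $(\phi,\theta)$ gives a deterministic choice with the same bound $\eta$.

Now let $n\ge2$ and $\tau_{ij}\equiv d$. Keep $\phi$ and $J$, but let (5) act on the whole period $[ld,(l+1)d)$. Define $\Omega_k$ and $\tilde\rho$ with periods in place of bursts. The agents in $R$ again stay at $c$.

Suppose $r_0,\dots,r_{k-1}$ have been chosen. Agent $i_0$ is undisturbed, so its path up to $(k+1)d$ is determined by the paths of $J$ up to $kd$. In particular, it does not depend on $r_k$. On $\Omega_k$, it is a measurable function of $\tilde\rho|_{[0,kd]}$ alone.

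This path is absolutely continuous. Since $n\ge2$, its range is a compact set of Lebesgue measure zero. By Lemma 1 with $\xi=c$, and Fubini's theorem, the range almost surely misses $c$ on $\Omega_k$. By (1), $\|e\|$ then has a positive random lower bound on period $k$ that does not depend on $r_k$. Choose $r_k$ so that $P(\Omega_k\setminus\Omega_{k+1})\le\eta2^{-k-1}$. With probability at least $1-\eta$, the error never vanishes. Conditioning on $c$ finishes the proof. ∎

This completes the proof of Theorem 8.

### 4.4 Relative Measurements

Relative protocols include all laws for $v_i$ built from the differences $y_{ij}-x_i$ and the agent's own displacements, with any memory and any time-varying gains.

**Theorem 16.** *Let $n\ge1$ and $N\ge2$, let the graph be arbitrary, and let $h$ be any bound allowed by Assumption 4. For every admissible relative protocol and every $\eta>0$, there is an environment, with deterministic $(\phi,\tau)$ and $H$ Lipschitz in $X$, in which consensus is reached in finite time with probability at most $\eta$.*

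*Proof.* Use Section 4.2 with all agents in $J$. Let the $\phi_j$ be independent Wiener paths on $[-d,0]$ with independent standard Gaussian starting points. Fix $k$.

Under $Q$, the variables $\omega_1,\dots,\omega_N$ are independent. By (7), $Y_i$ depends only on $(\omega_j)_{j\ne i}$ and on $\theta_i=(\theta_{ij}^l)_{j,l}$. Replace $\theta_i$ by an independent copy to obtain $Y_i'$. For each $(j,l)$, the two sampling times are almost surely distinct, and given these times the two samples form a nondegenerate Gaussian vector. These vectors are independent for different $(j,l)$. Hence $(Y_i,Y_i')$ has a density.

Lemmas 2 and 14 give a deterministic countable set $A^{(k)}$ with
$$P\big(\Omega_k\cap\{x_1(t_k)=x_2(t_k)\notin A^{(k)}\}\big)=0. \tag{8}$$

Let $\zeta$ be the average of the starting points $\phi_j(-d)$. It is Gaussian and independent of $((\phi_j-\zeta)_j,\theta,\rho)$. The protocol is relative and $H$ depends on $X$ only through $e$. Therefore $(x_j-\zeta)_j$ solves the closed loop with initial functions $\phi_j-\zeta$. By (A2), it is independent of $\zeta$.

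It follows that $x_1(t_k)$ has a density, so $P(x_1(t_k)\in A^{(k)})=0$. Together with (8), this makes every term of the sum in (6) zero. Conditioning on $(\phi,\theta)$ finishes the proof. ∎

**Remark 17.** Equation (8) holds for every admissible protocol, relative or not. In this environment, outside an event of probability $\eta$, the first agreement at an instant $t_k$ can occur only in a fixed countable set. This explains why the protocols of Section 3 use rational points and lattices.

## 5 Illustrative Example

Consider the network in the example of [1]: four agents with $n=2$ on a directed ring, and delays bounded by $d=0.35$ s. Take $h(r)=r^{6/7}$, which has the exponent of the noise simulated there.

Every agent is a root, and $h(r)^2=o(r)$. Theorem 8 gives a protocol that is stable in probability and reaches exact consensus by $16.8$ s from every initial function. By Theorem 16, no admissible relative protocol achieves finite-time consensus on this ring.

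Now delete one edge, leaving the path $1\to2\to3\to4$. A spanning tree remains, but (G) fails. By Theorem 15, no admissible protocol that preserves agreement succeeds, even if every delay is known to equal $0.35$ s. Adding the edges $1\to3$ and $1\to4$ restores solvability. Alternatively, Theorem 12 gives exact consensus on a rounded value by $3.5$ s.

## 6 Conclusions

For fully actuated agents with a common clock and $n(N-1)\ge2$, conditions (G) and (D) characterize finite-time stochastic consensus by admissible protocols that preserve agreement. Rounding reduces (G) to a spanning tree, and relative measurements are insufficient on every graph.

The protocol of Theorem 8 establishes solvability but uses exact comparisons and unbounded barrier gains, and its energy is proved finite only almost surely. The rounded protocol needs no equality tests and has finite expected energy. Two questions remain open: whether (D) is necessary for two scalar agents, and whether stability in probability is attainable when $h(r)^2$ is not $o(r)$.

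## References

[1] M. Sharifi, "Robust finite-time consensus subject to unknown communication time delays based on delay-dependent criteria," arXiv:2101.10627, 2021.

[2] L. Wang and F. Xiao, "Finite-time consensus problems for networks of dynamic agents," arXiv:math/0701724, 2007.

[3] Y. Sun, W. Li, H. Shi, D. Zhao and S. Azaele, "Finite-time and fixed-time consensus of multiagent networks with pinning control and noise perturbation," *SIAM J. Appl. Math.*, vol. 79, pp. 111–130, 2019.

[4] X. Zong, T. Li and J.-F. Zhang, "Consensus conditions of continuous-time multi-agent systems with time-delays and measurement noises," arXiv:1602.00069, 2016.

[5] W. Li and M. Krstic, "Stochastic nonlinear prescribed-time stabilization and inverse optimality," *IEEE Trans. Autom. Control*, vol. 67, pp. 1179–1193, 2022.

[6] K.-K. Zhang, E. Fridman and P. Wang, "Fixed-time stabilization of systems with nilpotent matrices in the presence of large unknown delays," arXiv:2607.24595, 2026.

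[7] G. Shi and K. H. Johansson, "Finite-time and asymptotic convergence of distributed averaging and maximizing algorithms," arXiv:1205.1733, 2012.

[8] D. Efimov, A. Polyakov, E. Fridman, W. Perruquetti and J.-P. Richard, "Comments on finite-time stability of time-delay systems," *Automatica*, vol. 50, pp. 1944–1947, 2014.

[9] A. Ilchmann, E. P. Ryan and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, pp. 471–493, 2002.

[10] Y. Dieudonné, S. Dolev, F. Petit and M. Segal, "Deaf, dumb, and chatting asynchronous robots," in *Proc. OPODIS*, 2009.

[11] B. Charron-Bost and S. Moran, "MinMax algorithms for stabilizing consensus," arXiv:1906.09073, 2019.

[12] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, pp. 149–162, 1973.

[13] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer, 2001.

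[14] D. W. Stroock and S. R. S. Varadhan, *Multidimensional Diffusion Processes*. Springer, 1979.
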